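# Optimal Sample Complexity for Infinite-Rank POMGs without Eigendecay

Claude

*Autonomous unpublished manuscript*

## Abstract

Partially Observable Markov Games (POMGs) become learnable when their dynamics have a suitable latent representation. Guarantees for such representations rely on finite rank or on decay of a kernel spectrum, and they deteriorate as the decay slows. In this paper, we show that neither condition is needed for a finite model class, and we determine the sample complexity for an arbitrary spectrum. For $L$-decodable POMGs with horizon $H$, $A$ joint actions and model class $\mathcal M$, we learn an $\varepsilon$-approximate equilibrium from $O(H^3A^LD\,\varepsilon^{-2}\log(|\mathcal M|/\delta))$ episodes. Here $D$ is an explicit effective rank that is always finite. A lower bound matches this rate up to an absolute constant for small $\varepsilon$ and sufficiently large problem parameters. Slow decay therefore raises the exponent of $A$ and leaves the exponent of $\varepsilon$ unchanged. With no decay at all, the usual norm bounds on the embeddings suffice, and the optimal action dependence is $A^{L+1/2}$. Under the latent variable assumptions of earlier work, our analysis also improves the rate $\varepsilon^{-2-2/\beta}$ to $\varepsilon^{-2}$.

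## 1 Introduction

Markov games are the standard model of strategic interaction in multi-agent reinforcement learning. In a POMG, each player receives only a signal about the state, and learning can require exponentially many episodes. Tractability thus depends on structure, such as a low-rank factorization of the transitions together with a bound on the memory needed to infer the state.

The recent paper [1] studies this setting through optimistic value iteration (OVI). With maximum likelihood estimation (MLE) and rank $d$, OVI needs $\tilde O(H^6d^4A^2\varepsilon^{-2})$ episodes. For infinite rank, it uses an $L$-step latent variable representation (LLVR). If the kernel eigenvalues decay as $j^{-\beta}$ with $\beta>1$, the resulting bound is of order $(H^6A^L\varepsilon^{-2})^{1+1/\beta}$. This leaves open whether decay is necessary, and what slow decay really costs.

In this work, we answer both questions. Suppose the features lie in an ellipsoid with squared semi-axes $\lambda_1\ge\lambda_2\ge\cdots$, and the next-state embedding has squared norm at most $B$ (Definition 2). The sample complexity is governed by the *effective rank*

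$$
D=k+\Big(B\sum_{j=k+1}^{kA}\lambda_j\Big)^{1/2},\qquad k=\max\{j:B\lambda_j\ge j\}. \tag{1}
$$

Eigenvalues beyond index $kA$ play no role.

Table 1: Minimax number of episodes, in the parameter range of Theorem 6. The common factor $H^3\varepsilon^{-2}\log|\mathcal M|$ is omitted, and constants may depend on $\beta$.

| Spectrum $\lambda_j$ | Order of $A^LD$ |
|---|---|
| $\mathbf 1\{j\le d\}$, with $B\ge d$ | $dA^L$ |
| $\exp(1-j^\beta)$ | $(\log B)^{1/\beta}A^L$ |
| $j^{-\beta}$, $\beta>1$ | $B^{1/(1+\beta)}A^L$ |
| $j^{-1}$ | $\sqrt{B\log A}\,A^L$ |
| $j^{-\beta}$, $0<\beta<1$ | $B^{1/(1+\beta)}A^{L+(1-\beta)/2}$ |
| $1$ (no decay) | $BA^{L+1/2}$ |

Our contributions are as follows.

- We prove that the latent states have coverability at most $11D$, for any spectrum. The argument uses two consecutive transitions and the little Grothendieck theorem. It yields approximate Nash, correlated and coarse correlated equilibria at the rates of Table 1, including when players act on private histories.
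- We prove a matching lower bound for each spectrum, with no logarithmic gap. In particular, the extra factor $\sqrt A$ in the last row is unavoidable.
- We improve the MLE and LLVR guarantees of [1] under that paper's structural assumptions. For LLVR, we also remove the eigendecay assumption.

These results are statistical. We do not claim computational efficiency.

### 1.1 Related Work

**Provable methods in POMGs.** Weakly revealing POMGs were studied in [2], and multi-step decodability was introduced in [3]. For decodable POMDPs of rank $d$, Chen, Bai and Mei [4] obtain $\tilde O(H^4dA^L\varepsilon^{-2}\log|\mathcal M|)$ episodes in our reward scale. They and [5] develop all-policy model estimation within the Estimation-to-Decisions (E2D) framework [6], and [5] applies it to equilibria. We use their algorithm with a different analysis. The intermediate quantity in that analysis is coverability [7], and our covering policy is related to the coverage objectives of [8].

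**Representation learning in RL.** Finite-rank models with unknown features were treated in [9; 10] for MDPs and in [11] for Markov games. Huang and Cheng [12] recently obtained near-optimal rates for rank-$d$ MDPs using only an MLE oracle. With a one-step kernel class $\Theta$, these are $H^3dA\varepsilon^{-2}\log|\Theta|$ for homogeneous kernels and $H$ times more for stage-dependent kernels, up to logarithms. Our finite-rank case agrees with these rates, and our main advance concerns unbounded rank. In that regime, [13; 14; 1] assume eigendecay, [15] assumes uniform finite-rank approximation, and [16] pays for an information gain. Ren et al. [13] ask for the right measure of representation complexity. For the model of Definition 2, equation 1 supplies it.

## 2 Background

A POMG has horizon $H$, $m$ players, states $\mathcal S$, joint observations $\mathcal O=\prod_i\mathcal O_i$ and joint actions $\mathcal A=\prod_i\mathcal A_i$, with $A=|\mathcal A|\ge2$. The sets $\mathcal S$ and $\mathcal O$ are finite but arbitrarily large, and their sizes enter none of our bounds. Thus "infinite rank" means that no bound on the rank is imposed.

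At step $h\in[H]$, the state $s_h$ emits $o_h$ and the players choose $a_h$. Player $i$ receives a known reward $r_{h,i}(o_h,a_h)\in[0,1]$, and $s_{h+1}\sim T_h(\cdot|s_h,a_h)$. The initial distribution, transitions and emissions may all be unknown.

As in [1], a central learner controls the players and sees the joint history during training. It is given a finite class $\mathcal M$ of POMGs containing the true model $M^\star$. Structural assumptions apply to every member. A member specifies all $H$ steps, so a product of one-step classes $\Theta$ has $\log|\mathcal M|=H\log|\Theta|$.

The output policy may be required to use private histories, or may be allowed to use the joint history. Our results hold in both cases. Let $v_i^\pi$ be the expected total reward of player $i$. A possibly correlated policy is:

- an $\varepsilon$-approximate coarse correlated equilibrium (CCE) if no player gains more than $\varepsilon$ by replacing her policy;
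- an $\varepsilon$-approximate Nash equilibrium (NE) if it is also a product policy;
- an $\varepsilon$-approximate correlated equilibrium (CE) if no player gains more than $\varepsilon$ by modifying her recommended actions using her information.

**Definition 1** ($L$-decodability). Let $x_h=(o_t,a_t,\dots,a_{h-1},o_h)$, where $t=\max\{1,h-L+1\}$. A POMG is $L$-decodable if the conditional law of $s_h$ given the joint history depends only on the window $x_h$.

**Definition 2** ($(\lambda,B)$-POMG). Let $1\ge\lambda_1\ge\lambda_2\ge\cdots\ge0$ and $\Lambda=\operatorname{diag}(\lambda_j)$. A POMG is a $(\lambda,B)$-POMG if there are $\ell_2$-valued maps $\psi_h,\mu_h$ with

$$
T_h(s'|s,a)=\langle\Lambda^{1/2}\psi_h(s,a),\mu_h(s')\rangle,\qquad \|\psi_h(s,a)\|\le1,
$$

such that, for every $g:\mathcal S\to\mathbb R$,

$$
\Big\|\sum_{s'}\mu_h(s')g(s')\Big\|^2\le B\|g\|_\infty^2. \tag{2}
$$

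The usual normalized rank-$d$ model has $\lambda_j=\mathbf 1\{j\le d\}$ and $B=4d$. Taking $\lambda_j\equiv1$ keeps its norm bounds and drops its dimension bound. Substituting $g\equiv1$ shows that $B\lambda_1\ge1$, so $k$ in equation 1 is well defined.

## 3 Model Estimation Based Equilibrium Learning

This section reduces equilibrium learning to a bound on coverability. Proofs are in Appendix B.

### 3.1 Coverability for POMGs

Set $y_h=(x_h,a_h)$ and $y_0=\varnothing$. Let $d_h^{M,\pi}$ be the law of $y_h$ under model $M$ and policy $\pi$, and let $\mathbb P^{M,\pi}$ be the law of the observed trajectory. Define

$$
\Gamma(M)=\sum_{h=0}^{H-1}\sum_y\max_\pi d_h^{M,\pi}(y),\qquad
\operatorname{dist}(M,M')=\max_\pi\operatorname{TV}(\mathbb P^{M,\pi},\mathbb P^{M',\pi}).
$$

Both maxima range over all policies that use the joint history. Note that $\Gamma(M)\ge H$.

### 3.2 Exploration Based on Model Estimation

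Write $\mathrm{He}^2(p,q)=1-\sum\sqrt{pq}$ and $\mathrm{He}_\pi(M,M')=\mathrm{He}(\mathbb P^{M,\pi},\mathbb P^{M',\pi})$. Let $\Pi$ be the finite set of deterministic joint-history policies. Let $P^M(\tau)$ be the product of the conditional observation probabilities along a trajectory $\tau$.

---

**Algorithm 1** Model-Estimation E2D (ME-E2D), after [4; 5]

1. **Input:** class $\mathcal M$, number of episodes $N$, parameter $\gamma>0$.
2. **For** $n=1,\dots,N$:
   - Set $w_n(M)\propto\prod_{j<n}\sqrt{P^M(\tau^j)}$.
   - Choose $p_n\in\Delta(\Pi)$ and $\rho_n\in\Delta(\mathcal M)$ to minimize
   $$
   \max_{M\in\mathcal M}\Big\{\mathbb E_{M'\sim\rho_n}\operatorname{dist}(M,M')-\gamma\,\mathbb E_{\pi\sim p_n,\,M''\sim w_n}\mathrm{He}_\pi^2(M,M'')\Big\}. \tag{3}
   $$
   - Draw $\pi\sim p_n$, play it, and observe $\tau^n$.
3. Let $\bar\rho=N^{-1}\sum_n\rho_n$, and choose $\hat M\in\arg\min_{M\in\mathcal M}\mathbb E_{M'\sim\bar\rho}\operatorname{dist}(M,M')$.
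4. **Return** an exact NE, CE or CCE $\hat\pi$ of $\hat M$.

---

**Lemma 3.** Suppose every $M\in\mathcal M$ is $L$-decodable and has $\Gamma(M)\le\Gamma$. Let $\iota=\log(|\mathcal M|/\delta)$ and $\gamma=\sqrt{\Gamma N/\iota}$. With probability at least $1-\delta$,

$$
\operatorname{dist}(\hat M,M^\star)=O\big(\sqrt{\Gamma\iota/N}\big).
$$

In particular, $N=O(H^2\Gamma\iota/\varepsilon^2)$ episodes suffice for $\hat\pi$ to be an $\varepsilon$-approximate equilibrium of the chosen type.

## 4 Instantiations for Low-Rank and Latent Variable POMGs

We first apply Lemma 3 under the structural assumptions of [1]. Proofs are in Appendix C.

**Rank $d$ on histories** ([1, Definition 4]). Whenever a history $\tau'$ extends $(\tau,a)$, its conditional probability is $\langle\phi_h(\tau,a),\mu_h(\tau')\rangle$, with embeddings in $\mathbb R^d$. Here $\|\phi_h\|\le1$, and $\|\sum_{\tau'}\mu_h(\tau')g(\tau')\|\le\sqrt d$ for every $[0,1]$-valued function $g$ on the histories of that length.

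**LLVR.** The POMG is $L$-decodable, and $s_{h+1}$ depends on the past only through a latent variable $z_{h+1}$ in a compact space $\mathcal Z$. Given the history and action, $z_{h+1}$ has a density $p_h(\cdot|y_h)$ in the unit ball of an RKHS $\mathcal H$. The Mercer eigenvalues satisfy $\sum_j\lambda_j\le1$, and $\|\mathbf 1\|_{\mathcal H}\le C$, where $C\ge1$. The norm conditions follow from [1, Assumptions 2 and 5], using the test function $g\equiv1$.

**Theorem 4** (PAC guarantee under the assumptions of [1]). With probability at least $1-\delta$, ME-E2D returns an $\varepsilon$-approximate NE, CE or CCE using:

(a) $O(H^3dA\,\iota/\varepsilon^2)$ episodes, for rank $d$ on histories;

(b) $O(H^3A^LD_0\,\iota/\varepsilon^2)$ episodes, for LLVR, where

$$
D_0=\min_{\ell\ge0}\Big\{\ell+C\Big(\sum_{j>\ell}\lambda_j\Big)^{1/2}\Big\}\le C.
$$

Table 2: Comparison with the oracle-free bounds of [1, Theorems 6 and 40], omitting logarithms in [1], the factor $\iota$ in ours, and decay constants.

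| Setting | OVI [1] | Theorem 4 |
|---|---|---|
| Rank $d$ | $H^6d^4A^2\varepsilon^{-2}$ | $H^3dA\,\varepsilon^{-2}$ |
| LLVR, exponential decay | $H^6A^LC\varepsilon^{-2}$ | $H^3A^L(\log 2C)^{1/\beta}\varepsilon^{-2}$ |
| LLVR, polynomial decay | $(H^6A^LC\varepsilon^{-2})^{1+1/\beta}$ | $H^3A^LC^{2/(1+\beta)}\varepsilon^{-2}$ |
| LLVR, no decay assumption | not covered | $H^3A^LC\varepsilon^{-2}$ |

*Remark (Comparison with the oracle-based bounds).* For MLE and LLVR with a value oracle, [1] also lists $\tilde O(\varepsilon^{-2}\log|\mathcal M|)$. These entries cannot hold uniformly in $A$. Evaluating a policy in a supplied model reveals nothing about the environment. A Bernoulli bandit with one better arm gives a class of size $A$ that needs $\Omega(A/\varepsilon^2)$ episodes [17]. We therefore compare with the oracle-free bounds.

## 5 Infinite-Dimensional Latent Space with an Arbitrary Spectrum

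The LLVR assumptions still include a finite trace. We now remove all restrictions on the decay.

### 5.1 Upper Bound

Define the latent coverability at step $h$ by

$$
\kappa_h=\sum_s\max_\pi\mathbb P^\pi(s_h=s).
$$

**Theorem 5** (PAC guarantee for an arbitrary spectrum). Every $(\lambda,B)$-POMG satisfies $\kappa_h\le11D$ for all $h$. If $\mathcal M$ consists of $L$-decodable $(\lambda,B)$-POMGs, then with probability at least $1-\delta$, ME-E2D returns an $\varepsilon$-approximate NE, CE or CCE after

$$
N=O\Big(\frac{H^3A^LD}{\varepsilon^2}\log\frac{|\mathcal M|}{\delta}\Big)
$$

episodes. The implied constant is absolute.

The proof, in Appendix C, writes $\kappa_h$ as the trace of a stochastic matrix. Without decay, one transition controls only a Hilbert–Schmidt norm, which does not bound a trace. However, reaching a state involves two consecutive transitions, and the product of two Hilbert–Schmidt operators has bounded trace norm. The choice of action between them costs $\sqrt A$.

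### 5.2 Lower Bound

**Theorem 6** (Matching lower bound). There are absolute constants $c,c_0>0$ with the following property. Fix $\lambda,B,A,L$, and let $k,D$ be given by equation 1. Suppose that

$$
k\ge24L,\qquad H\ge8(L+\log_2k),\qquad K\ge(HkA^L)^{c_0},\qquad 0<\varepsilon\le\frac{HD}{400kA}.
$$

There is a class of at most $K$ $L$-decodable $(\lambda,B)$-POMGs with $A$ joint actions for which the following holds. Any algorithm that uses $N$ episodes and returns an $\varepsilon$-approximate NE, CE or CCE with probability at least $1/2$ on every member has

$$
N\ge c\,\frac{H^3A^LD\log K}{\varepsilon^2}.
$$

The proof is in Appendix D. One player holds all the actions in the hard instances. Optimality is therefore in terms of the number of joint actions, and is not asserted for every division of actions among players.

## 6 Conclusion

In this paper, we identify the effective rank that governs equilibrium learning in decodable POMGs with Hilbert space representations and a finite model class. It is finite for every spectrum and gives matching upper and lower bounds. The rate in $\varepsilon$ is always $\varepsilon^{-2}$, while slow decay raises the action dependence by at most $\sqrt A$. It remains open whether these rates can be attained with an MLE oracle and polynomial additional computation, as in [12] for finite-rank MDPs.

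## References

[1] *Optimistic Value Iteration with Representation Learning for Low-Rank POMGs.* Manuscript.

[2] Q. Liu, C. Szepesvári, C. Jin. Sample-efficient reinforcement learning of partially observable Markov games. arXiv:2206.01315.

[3] Y. Efroni, C. Jin, A. Krishnamurthy, S. Miryoosefi. Provable reinforcement learning with a short-term memory. ICML, 2022.

[4] F. Chen, Y. Bai, S. Mei. Partially observable RL with B-stability. arXiv:2209.14990.

[5] F. Chen, S. Mei, Y. Bai. Unified algorithms for RL with decision-estimation coefficients. arXiv:2209.11745.

[6] D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. 2021.

[7] T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.

[8] P. Amortila, D. Foster, A. Krishnamurthy. Scalable online exploration via coverability. ICML, 2024.

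[9] A. Agarwal, S. Kakade, A. Krishnamurthy, W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. NeurIPS, 2020.

[10] M. Uehara, X. Zhang, W. Sun. Representation learning for online and offline RL in low-rank MDPs. ICLR, 2022.

[11] C. Ni, Y. Song, X. Zhang, C. Jin, M. Wang. Representation learning for general-sum low-rank Markov games. arXiv:2210.16976.

[12] R. Huang, J. Cheng. Near-optimal PAC learning for low-rank MDPs. arXiv:2612.28975.

[13] T. Ren et al. Latent variable representation for reinforcement learning. arXiv:2212.08765.

[14] H. Zhang, T. Ren, C. Xiao, D. Schuurmans, B. Dai. Provable representation with efficient planning for partial observable reinforcement learning. arXiv:2311.12244.

[15] *Spectral Representation-based Reinforcement Learning.* arXiv:2512.15036.

[16] S. Du et al. Bilinear classes: A structural framework for provable generalization in RL. arXiv:2103.10897.

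[17] E. Even-Dar, S. Mannor, Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. COLT, 2002.

[18] D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. JMLR, 2016.

[19] G. Pisier. Grothendieck's theorem, past and present. Bull. Amer. Math. Soc. 49, 237–323, 2012.

[20] O. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. ALT, 2021.

[21] D. Foster, Y. Han, J. Qian, A. Rakhlin. Online estimation via offline estimation: An information-theoretic framework. NeurIPS, 2024.

## A Additional Notations

A *window kernel* is a collection $P=(P_h(\cdot|y_h))_{h=0}^{H-1}$ of distributions for the next observation. Each $L$-decodable model $M$ defines such a kernel $P^M$, which we extend arbitrarily to unreachable windows. The notations $d_h^{P,\pi}$, $\operatorname{dist}$ and $\mathrm{He}_\pi$ apply to all window kernels. Unspecified sums over $h$ run from $0$ to $H-1$.

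Under a window kernel, $x_h$ is the state of an MDP. Its occupancy vectors form a compact convex set. Each is attained by a *Markov* policy, meaning one that depends only on $(h,x_h)$.

Trajectory probabilities factor into a policy term and a model term. Hence, for a randomized policy, $\mathrm{He}_\pi^2$ is an average of its values over deterministic policies.

We use that $\mathrm{He}$ is a metric and does not increase under marginalization. We also use

$$
\operatorname{TV}^2\le2\,\mathrm{He}^2,\qquad p(E)\le2q(E)+4\,\mathrm{He}^2(p,q),
$$

and, for $u_h\in[0,1]$,

$$
\tfrac12\min\Big\{1,\sum_hu_h\Big\}\le1-\prod_h(1-u_h)\le\min\Big\{1,\sum_hu_h\Big\}. \tag{4}
$$

For operators, $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{\rm tr}$ are the operator, Hilbert–Schmidt and trace norms. Recall that $\|XY\|_{\rm tr}\le\|X\|_{\rm HS}\|Y\|_{\rm HS}$. We write $\Lambda_{>\ell}$ for $\Lambda$ with its first $\ell$ entries set to zero.

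## B Theoretical Analysis for Model Estimation

We first show that one policy detects all errors relative to a well-covered kernel. Marks are also used in [12] to avoid a loss in the horizon. Here we switch policies at the first mark and count the last one.

**Lemma 7** (One policy detects all errors). Let $\bar P$ be a window kernel with occupancies $\bar d_h^\pi$. Suppose $\nu_h(y)\ge0$ satisfies

$$
\sum_{h,y}\nu_h(y)\le G,\qquad \max_\pi\sum_{h,y}\big(\bar d_h^\pi(y)-\nu_h(y)\big)_+\le\alpha.
$$

Then there is a policy $q$ such that every window kernel $P$ satisfies

$$
\operatorname{dist}(P,\bar P)\le4\alpha+16\sqrt G\,\mathrm{He}_q(P,\bar P).
$$

*Proof.* Let $\mathcal J$ consist of the pairs $(h,y)$ that are reachable under $\bar P$ and have $\nu_h(y)>0$. Choose a Markov policy $q$ maximizing $\sum_{\mathcal J}\nu_h(y)\log\bar d_h^q(y)$. First-order optimality over the occupancy set gives

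$$
\sum_{\mathcal J}\nu_h(y)\frac{\bar d_h^\pi(y)}{\bar d_h^q(y)}\le G\qquad\text{for every }\pi. \tag{5}
$$

Fix $P$ and $\pi$, and let $u_h(y)=\operatorname{TV}(P_h(\cdot|y),\bar P_h(\cdot|y))$. Couple the two processes maximally at each step until they separate. Along the $\bar P$ trajectory, let $T$ be the first $h$ with $\sum_{j\le h}u_j(y_j)>1$, or $\infty$ if there is none.

Separation at a step before $T$ has probability at most $\mathbb E^{\bar P,\pi}\sum_{h<T}u_h$. Any other separation requires $T<\infty$. Thus, by equation 4,

$$
\operatorname{TV}(\mathbb P^{P,\pi},\mathbb P^{\bar P,\pi})
\le2\,\mathbb E^{\bar P,\pi}\min\Big\{1,\sum_hu_h\Big\}\le4\omega,
$$

where $\omega=\mathbb E^{\bar P,\pi}[1-\prod_h(1-u_h)]$.

After $y_h$ is determined, mark step $h$ with probability $u_h(y_h)$, using a fresh coin. Then $\omega$ is the probability of at least one mark. Let $\pi'$ follow $\pi$ through the first marked step and follow $q$ afterwards. It has the same probability $\omega$ of being marked. Define

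$$
g_h(y)=\mathbb E^{\bar P,q}\Big[\prod_{j>h}(1-u_j(y_j))\,\Big|\,y_h=y\Big],
$$

where the process is started from $y$ at step $h$. After any mark, $\pi'$ plays $q$. Decomposing by the last mark therefore gives

$$
\omega=\sum_{h,y}\bar d_h^{\pi'}(y)u_h(y)g_h(y).
$$

Use $\bar d\le(\bar d-\nu)_++\sqrt{\bar d\nu}$, followed by Cauchy–Schwarz and equation 5. This yields

$$
\omega\le\alpha+\sqrt G\Big(\sum_{h,y}\bar d_h^q(y)u_h(y)^2g_h(y)^2\Big)^{1/2}.
$$

Since $g_h^2\le g_h$ and $1-u_j\le1-u_j^2$, the last sum is at most

$$
\mathbb E^{\bar P,q}\sum_hu_h^2\prod_{j>h}(1-u_j^2)
=\mathbb E^{\bar P,q}\Big[1-\prod_h(1-u_h^2)\Big]
\le16\,\mathrm{He}_q^2(P,\bar P).
$$

The final inequality uses equation 4, $\operatorname{TV}^2\le2\mathrm{He}^2$ and Lemma 13. ∎

The next proof builds a reference kernel from pointwise medians, in the metric sense used in [18].

**Lemma 8** (Distinguishing a random pair). Under the assumptions of Lemma 3, let $M,M'$ be independent draws from any $\theta\in\Delta(\mathcal M)$. Put $\xi=\max_{\pi\in\Pi}\mathbb E\,\mathrm{He}_\pi^2(M,M')$. Then

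$$
\mathbb E\operatorname{dist}(M,M')\le c_1\sqrt{\Gamma\xi}
$$

for an absolute constant $c_1$.

*Proof.* Fix $(h,y)$, and measure the distance between models by the Hellinger distance between their laws $P_h^M(\cdot|y)$. Let $R(M)$ be the smallest radius of a closed ball around $M$ with $\theta$-mass greater than $1/2$. Let $\bar P_h(\cdot|y)$ be the law of a model minimizing $R$.

Two such balls intersect, so $M$ is within $2R(M)$ of this minimizer. Also, $M'$ has distance at least $R(M)$ from $M$ with probability at least $1/2$. Write $e_h^{M,M'}(y)$ for the squared distance between the two models, and $\bar e_h^M(y)$ for the squared distance from $M$ to $\bar P$. For every $M,h,y$, we have shown

$$
\Pr_{M'}\big(e_h^{M,M'}(y)\ge\bar e_h^M(y)/4\big)\ge1/2. \tag{6}
$$

Fix $M$ and a trajectory with $S=\sum_h\bar e_h^M(y_h)>0$. Let $I_h$ indicate the event in equation 6 at $y_h$, and put $t=\sum_hI_h\bar e_h^M/(4S)$. Then $t\in[0,1]$ and $\mathbb E_{M'}t\ge1/8$. Since $\min\{1,tS\}\ge t\min\{1,S\}$,

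$$
\mathbb E_{M'}\min\Big\{1,\sum_he_h^{M,M'}\Big\}\ge\tfrac18\min\{1,S\}.
$$

This also holds when $S=0$. Take expectations under $\mathbb P^{M,\pi}$ and over $M$, and apply both sides of Lemma 13. For every $\pi$, we obtain

$$
\mathbb E_M\mathrm{He}_\pi^2(M,\bar P)\le\xi':=57\cdot64\,\xi. \tag{7}
$$

Set $\nu_h(y)=2\,\mathbb E_M\max_\pi d_h^{M,\pi}(y)$, whose total mass is at most $2\Gamma$. Pointwise,

$$
\bar d_h^\pi\le2d_h^{M,\pi}+2\Big(\sqrt{\bar d_h^\pi}-\sqrt{d_h^{M,\pi}}\Big)^2.
$$

Averaging over $M$ and using equation 7 shows that Lemma 7 applies with $G=2\Gamma$ and $\alpha=4H\xi'$. Its policy $q$ does not depend on the draw $M$, so equation 7 applies to $q$. Because $\operatorname{dist}\le1$ and $H\le\Gamma$,

$$
\mathbb E_M\operatorname{dist}(M,\bar P)
\le\min\{1,16H\xi'\}+16\sqrt{2\Gamma\xi'}
\le27\sqrt{\Gamma\xi'}.
$$

The triangle inequality completes the proof. ∎

*Proof of Lemma 3.* By the minimax theorem, we may bound the value of equation 3 by first fixing a distribution $\theta$ over $M$. Respond with $\rho_n=\theta$ and a policy $\pi$ attaining $\xi$ in Lemma 8. The triangle inequality gives

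$$
\xi\le4\,\mathbb E_{M\sim\theta,\,M''\sim w_n}\mathrm{He}_\pi^2(M,M'').
$$

The value is therefore at most $\sup_{\xi\ge0}\{c_1\sqrt{\Gamma\xi}-\gamma\xi/4\}=c_1^2\Gamma/\gamma$.

Let

$$
b_n=\mathbb E_{\pi\sim p_n,\,M\sim w_n}\mathrm{He}_\pi^2(M^\star,M),\qquad
Z_n=\sum_M\prod_{j<n}\sqrt{\frac{P^M(\tau^j)}{P^{M^\star}(\tau^j)}}.
$$

Given the past, $Z_{n+1}/Z_n$ has mean $1-b_n$. Hence $Z_n\exp(\sum_{j<n}b_j)$ is a supermartingale starting at $|\mathcal M|$. The term $M=M^\star$ gives $Z_n\ge1$. By Markov's inequality, $\sum_{n\le N}b_n\le\iota$ with probability at least $1-\delta$.

On this event, take $M=M^\star$ in equation 3 and average over $n$:

$$
\mathbb E_{M'\sim\bar\rho}\operatorname{dist}(M^\star,M')
\le\frac{c_1^2\Gamma}{\gamma}+\frac{\gamma\iota}{N}
=(c_1^2+1)\sqrt{\Gamma\iota/N}.
$$

By the choice of $\hat M$ and the triangle inequality, $\operatorname{dist}(\hat M,M^\star)$ is at most twice this quantity.

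The finite game $\hat M$ has an equilibrium of each type. The policy $\hat\pi$ and each deviation from it are particular randomized joint-history policies. Their values in $\hat M$ and $M^\star$ differ by at most $H\operatorname{dist}(\hat M,M^\star)$. Thus no deviation gains more than $2H\operatorname{dist}(\hat M,M^\star)$ in the true game. ∎

## C Theoretical Analysis for the Effective Rank

### C.1 Coverability Bounds

**Lemma 9** (From states to windows). Every POMG satisfies $\Gamma(M)\le HA^L\max_h\kappa_h$.

*Proof.* For $h\ge1$, let $t=\max\{1,h-L+1\}$. Bounding the probabilities of the actions in the window by one gives

$$
d_h^{M,\pi}(y_h)\le\sum_s\max_{\pi'}\mathbb P^{\pi'}(s_t=s)\,
\mathbb P\big(o_{t:h}\mid s_t=s,\operatorname{do}(a_{t:h-1})\big).
$$

For each action string, the last factor sums to one over observations. There are at most $A^L$ strings $a_{t:h}$. The term $h=0$ contributes one. ∎

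We use the little Grothendieck theorem in the following real form [19, Section 5]. If $\mu$ satisfies equation 2, then some probability measure $\nu_0$ satisfies

$$
\Big\|\sum_s\mu(s)g(s)\Big\|^2\le\frac\pi2B\sum_s\nu_0(s)g(s)^2\qquad\text{for all }g.
$$

Mixing with the uniform measure lets us take $\nu_0$ to have full support, with constant $2B$.

**Lemma 10** (Operator bounds). Let $\mu$ satisfy equation 2 on a finite set. Let

$$
p_z(s)=\langle\Lambda^{1/2}\psi_z,\mu(s)\rangle,\qquad\|\psi_z\|\le1,
$$

be a finite family of probability distributions. Let $w$ be a full-support distribution on the indices $z$, and set $\nu=\frac12\nu_0+\frac12\sum_zw(z)p_z$. Define $\Psi:\ell_2\to L_2(w)$ by $(\Psi v)(z)=\langle\psi_z,v\rangle$. Define $P:L_2(\nu)\to L_2(w)$ by $(Pg)(z)=\sum_sp_z(s)g(s)$.

Then $\|\Psi\|_{\rm HS}\le1$, and for every integer $\ell\ge0$,

$$
\sum_{z,s}w(z)\frac{p_z(s)^2}{\nu(s)}=\|P\|_{\rm HS}^2\le2\ell+4B\lambda_{\ell+1}, \tag{8}
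$$

$$
\|P\|_{\rm tr}\le\sqrt2\,\ell+2\sqrt B\,\|\Psi\Lambda_{>\ell}^{1/2}\|_{\rm tr}. \tag{9}
$$

*Proof.* First, $\|\Psi\|_{\rm HS}^2=\sum_zw(z)\|\psi_z\|^2\le1$. Jensen's inequality and $\sum_zw(z)p_z\le2\nu$ give $\|P\|_{\rm op}\le\sqrt2$. Since $\nu_0\le2\nu$, the map $Vg=\sum_s\mu(s)g(s)$ from $L_2(\nu)$ to $\ell_2$ has norm at most $2\sqrt B$.

Write $P=\Psi\Lambda^{1/2}V=P'+P''$, where $P''=\Psi\Lambda_{>\ell}^{1/2}V$. The operator $P'$ has rank at most $\ell$. If $E$ is the orthogonal projection onto its range, then

$$
P=EP+(I-E)P''.
$$

The first term has rank at most $\ell$ and operator norm at most $\sqrt2$. The two terms have orthogonal ranges. Hence $\|P\|_{\rm HS}^2\le2\ell+\|P''\|_{\rm HS}^2$ and $\|P\|_{\rm tr}\le\sqrt2\ell+\|P''\|_{\rm tr}$. The bounds on $\Psi$ and $V$ give both claims. ∎

**Lemma 11** (Trace bound). Suppose the family in Lemma 10 is indexed by the states themselves. Then there is a full-support $w$ such that, for every $\ell\ge0$,

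$$
\sum_zp_z(z)\le\sqrt2\,\ell+2\sqrt B\,\|\Psi\Lambda_{>\ell}^{1/2}\|_{\rm tr}
\le\sqrt2\,\ell+2\Big(B\sum_{j>\ell}\lambda_j\Big)^{1/2}.
$$

*Proof.* Now $P$ is a square stochastic matrix. Choose $w=\sum_{n\ge0}2^{-n-1}\nu_0P^n$. It satisfies $w=\frac12\nu_0+\frac12wP$, so $\nu=w$. Thus $P$ acts on a single Hilbert space, and $\sum_zp_z(z)=\operatorname{tr}P\le\|P\|_{\rm tr}$. Apply equation 9 and $\|\Psi\|_{\rm HS}\le1$. ∎

### C.2 Proof of Section 4

*Proof of Theorem 4(a).* Take $L=H$, so that windows are histories and decodability is automatic. Beyond the first step, any policy reaches $\tau'$ with probability at most $\|\mu_h(\tau')\|$. For a standard Gaussian vector $G\in\mathbb R^d$, splitting by sign in the normalization gives

$$
\sum_{\tau'}\|\mu_h(\tau')\|
=\sqrt{\frac\pi2}\;\mathbb E\sum_{\tau'}|\langle G,\mu_h(\tau')\rangle|
\le\sqrt{2\pi d}\;\mathbb E\|G\|\le3d.
$$

Therefore $\Gamma(M)\le3HdA$, and Lemma 3 applies. ∎

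*Proof of Theorem 4(b).* Let $\bar p(z)=\max_yp_h(z|y)$, with the maximum over reachable windows. Under every policy, the density of $z_{h+1}$ is at most $\bar p$. Since $s_{h+1}$ is drawn from $z_{h+1}$, we have $\kappa_{h+1}\le\int\bar p$.

Partition $\mathcal Z$ into finitely many cells $\mathcal Z_y$ according to the maximizing window. Let $(e_j)$ be the orthonormal Mercer eigenfunctions. Then $p_h(\cdot|y)=\sum_j\sqrt{\lambda_j}\,\psi_{y,j}e_j$ with $\|\psi_y\|\le1$. Set $\mu(y')=(\int_{\mathcal Z_{y'}}e_j)_j$. The cell probabilities under $p_h(\cdot|y)$ are $\langle\Lambda^{1/2}\psi_y,\mu(y')\rangle$.

By Bessel's inequality, equation 2 holds with $B=\operatorname{vol}(\mathcal Z)$. Moreover,

$$
\operatorname{vol}(\mathcal Z)=\|\mathbf 1\|_{L_2}^2\le\lambda_1\|\mathbf 1\|_{\mathcal H}^2\le C^2.
$$

The matrix of cell probabilities has trace $\int\bar p$, so Lemma 11 gives $\kappa_{h+1}\le2D_0$. Since $\kappa_1=1\le\kappa_{h+1}$, Lemmas 9 and 3 complete the proof. ∎

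### C.3 Proof of Section 5.1

The argument adapts the classical fact that a composition of two 2-summing operators is nuclear. We need to track the spectrum and the intervening action.

*Proof of Theorem 5.* We have $\kappa_1=1$. Fix $1\le h<H$. For each state $z$, choose a policy $\pi_z$ maximizing $\mathbb P^\pi(s_{h+1}=z)$. Put

$$
m_z(s,a)=\mathbb P^{\pi_z}(s_h=s,a_h=a),\qquad
\psi_z=\sum_{s,a}m_z(s,a)\psi_h(s,a).
$$

The law of $s_{h+1}$ under $\pi_z$ is $\langle\Lambda^{1/2}\psi_z,\mu_h(\cdot)\rangle$, and $\|\psi_z\|\le1$. Lemma 11 supplies a distribution $w$ with

$$
\kappa_{h+1}\le\sqrt2\,k+2\sqrt B\,\|\Psi\Lambda_{>k}^{1/2}\|_{\rm tr}. \tag{10}
$$

We bound $\|\Psi\|_{\rm tr}$ using the preceding transition. Let $m_z(s)=\sum_am_z(s,a)$. If $h\ge2$, each of these laws is a mixture of rows of $T_{h-1}$, and so has the form required by Lemma 10. Apply equation 8 with the same $w$ and with $\ell=k$. Since $B\lambda_{k+1}<k+1$, there is a distribution $\zeta$ with

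$$
\sum_{z,s}w(z)\frac{m_z(s)^2}{\zeta(s)}\le2k+4(k+1)\le10k. \tag{11}
$$

If $h=1$, the same inequality holds with $\zeta$ equal to the initial distribution, restricted to its support.

Let $\mathcal X$ be the $L_2$ space on pairs $(s,a)$ in which each pair has weight $\zeta(s)$. Factor $\Psi=U\Psi_0$ through $\mathcal X$, where

$$
(\Psi_0v)(s,a)=\langle\psi_h(s,a),v\rangle,\qquad
(Uf)(z)=\sum_{s,a}m_z(s,a)f(s,a).
$$

We have $\|\Psi_0\|_{\rm HS}^2\le A$. Since $\sum_am_z(s,a)^2\le m_z(s)^2$, equation 11 gives $\|U\|_{\rm HS}^2\le10k$. Consequently,

$$
\|\Psi\|_{\rm tr}\le\sqrt{10kA}.
$$

Let $\Sigma=\sum_{j=k+1}^{kA}\lambda_j$. Monotonicity and $A\ge2$ give $kA\lambda_{kA+1}\le2\Sigma$. Split $\Lambda_{>k}$ at index $kA$. Use the Hilbert–Schmidt bound on $\Psi$ for the first part and the trace bound for the second:

$$
\|\Psi\Lambda_{>k}^{1/2}\|_{\rm tr}
\le\sqrt\Sigma+\sqrt{10kA\lambda_{kA+1}}
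\le(1+\sqrt{20})\sqrt\Sigma.
$$

Equation 10 now yields $\kappa_{h+1}\le\sqrt2k+11\sqrt{B\Sigma}\le11D$. By Lemma 9, $\Gamma(M)\le11HA^LD$. Lemma 3 completes the proof. ∎

## D Theoretical Analysis for the Lower Bound

We combine waiting states and a routing tree, as in [20], with a length-$L$ combination lock, as in [3]. To fit the prescribed spectrum, each lock is reached through a gate that opens with a suitably chosen probability. Player 1 has $A$ actions. Every other player has one action and zero reward. Any approximate equilibrium is then an approximately optimal policy for player 1.

### D.1 Construction

**Gate probabilities.** Define

$$
v_j=\min\{k,B\lambda_j\},\qquad W=\sum_{j\le kA}v_j,\qquad
\ell=\lfloor k/8\rfloor,\qquad k_0=\lfloor k/4\rfloor,\qquad J=\ell(A-1).
$$

For $j\le k$ we have $v_j=k$, and for $j>k$ we have $v_j\ge B\lambda_j/2$. Thus $W\ge k^2+B\Sigma/2\ge D^2/3$, with $\Sigma$ as in Appendix C.3. Also $J\ge kA/32$ and $k_0+J\le kA$.

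Let $\bar v$ be the average of $v_j$ over $k_0<j\le k_0+J$. The first $k_0$ terms sum to at most $W/4$, so monotonicity gives $\bar v\ge3W/(4kA)$. Call an index in this range a *gate* if $v_j\ge\bar v/2$, and set $t_j=v_j/(2\sqrt W)$. The gates carry total weight at least $J\bar v/2$. Therefore

$$
\frac{D}{10kA}\le t_j\le\frac12,\qquad
\sum_{j\text{ gate}}t_j\ge\frac{3\sqrt W}{512}\ge\frac D{300}. \tag{12}
$$

**Dynamics.** Let $H_0=\lfloor H/4\rfloor$, so that $H_0\ge L+\log_2k$. During the first $H_0$ steps, the player chooses one of $\ell$ lanes through a deterministic binary tree.

At steps $H_0<h\le2H_0$, one action waits in the lane. The other lane–action pairs correspond to the $J$ indices above, and indices that are not gates also wait. Choosing gate $j$ at step $h$ is an *attempt* at $g=(h,j)$. It leads to room $j$ with probability $t_g:=t_j$. Otherwise, a fair coin sends the player to an absorbing state, *win* or *lose*. Waiting at step $2H_0$ also leads to this coin.

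The room is the first of $L$ lock phases. Let $F$ be a set of size $\lfloor\sqrt K\rfloor$. Each phase displays a fresh uniform context $c\in\mathcal A^F$, after which the player acts. For $f\in F$, let $I_f$ indicate that the action equals $c(f)$ in all $L$ phases. The player then moves to win or lose.

Set $p=A^{-L}$, $\eta=20\varepsilon/H$ and $\Delta_g=\eta/t_g$. Equation 12 gives $\Delta_g\le1/2$. In model $M_{g,f}$, the lock entered through $g$ leads to win with probability

$$
\tfrac12+\Delta_g(I_f-p).
$$

All other locks are fair. In the reference model $M_0$, every lock is fair.

To make these dynamics Markov, the state in phases $2,\dots,L$ includes a hidden flag. It is *neutral* if the lock was not entered through $g$. Otherwise, it is *right* or *wrong* according to whether all actions so far matched. The observation is the state without its flag. The last $L$ steps include the room and all subsequent contexts and actions, so they determine the flag. Each model is thus $L$-decodable.

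Player 1 receives reward one in win at each step $h>3H_0$, and zero otherwise. All episodes are absorbed by step $3H_0+1$. A win is therefore worth $R=H-3H_0\ge H/4$.

For $c_0$ large, the class $\{M_{g,f}\}$ has size at most $HkA|F|\le K$. Moreover, $|F|\ge A^{4L}$, and $|F|$ exceeds any prescribed absolute constant.

**Lemma 12** (Validity of the instances). Every $M_{g,f}$ is a $(\lambda,B)$-POMG. For fixed $g$, no policy is $\varepsilon$-optimal for two different values of $f$.

*Proof.* Group together states that differ only in their context. Assign room $j$ to coordinate $j$. The remaining groups in any layer are at most $\ell$ tree nodes or lanes, two absorbing states, and $3(L-1)$ phase–flag pairs. Since $k\ge24L$, they can be assigned distinct coordinates $j\le k_0$. Set $t_j=1$ for these coordinates.

Let $\upsilon_j$ be the uniform distribution on group $j$, and let $T_h(j|s,a)$ be the probability of moving to that group. Define

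$$
\psi_{h,j}(s,a)=\frac{T_h(j|s,a)}{\sqrt2\,t_j},\qquad
\mu_{h,j}(s')=\sqrt{2/\lambda_j}\;t_j\,\upsilon_j(s'),
$$

with unused coordinates equal to zero. These maps reproduce the transition kernel.

Each row reaches at most one room, with probability $t_j$. Its remaining probabilities sum to at most one. Hence $\|\psi_h(s,a)\|^2\le1$. Equation 2 holds because

$$
\sum_j\frac{2t_j^2}{\lambda_j}
\le\frac{2k_0B}{k}+\sum_{j\text{ gate}}\frac{v_j^2}{2W\lambda_j}
\le\frac B2+\frac B2.
$$

For the second claim, fix a policy. Let $u$ be its probability of attempting $g$. Let $\sigma_f$ be the probability of $I_f=1$, conditional on entering the lock through $g$. These probabilities are the same in every model.

The policy's value in $M_{g,f}$ is $R[\frac12+\eta u(\sigma_f-p)]$, while the optimal value is $R[\frac12+\eta(1-p)]$. For $f\ne f'$, the two required action strings agree with probability $p$. Thus $\sigma_f+\sigma_{f'}\le1+p$. The two suboptimalities sum to at least $R\eta(1-p)\ge5\varepsilon/2$. ∎

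### D.2 Proof of Section 5.2

*Proof of Theorem 6.* Let $S=\sum_gt_g$. Equation 12 gives $S\ge HD/2400$. Suppose an algorithm uses

$$
N\le\frac{SA^L\log|F|}{512\,\eta^2} \tag{13}
$$

episodes. We show that it succeeds with probability less than $1/2$ on some model.

Let $N_g$ count the attempts at $g$, and write $\mathbb P_0,\mathbb E_0$ for probability and expectation under $M_0$. Each episode has at most one attempt, so some $g$ has $\mathbb E_0N_g\le Nt_g/S$. Fix this $g$, write $t=t_g$ and $\Delta=\Delta_g$, and set $n=\lfloor8Nt/S\rfloor$. Then

$$
\mathbb P_0(N_g>n)\le\frac18,\qquad 4nt\Delta^2\le\frac{A^L\log|F|}{16}. \tag{14}
$$

**Stopped likelihood ratios.** Set $b=|F|^{1/8}$ and initialize $Z_f=1$ for all $f$. Call $f$ *active* until $Z_f$ first exceeds $b$. Whenever one of the first $n$ attempts at $g$ enters the lock, multiply each active $Z_f$ by

$$
1+2\chi\Delta(I_f-p),
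$$

where $\chi=1$ for a win and $\chi=-1$ for a loss. Make no other updates. Under $M_0$, the sign $\chi$ is an independent fair coin. Thus each $Z_f$ is a nonnegative martingale of mean one.

For any weights $\alpha_f$ fixed before entry into the lock,

$$
\mathbb E_0\Big(\sum_f\alpha_f(I_f-p)\Big)^2\le\sum_f\alpha_f^2, \tag{15}
$$

conditionally on the past and on entry. Indeed, bound the square for the adaptively chosen action string by the sum of the squares for all $A^L$ fixed strings. For a fixed string, the $I_f$ are independent Bernoulli variables with mean $p$. The sum has expectation $A^Lp(1-p)\sum_f\alpha_f^2$.

**The average ratio stays near one.** Let $\bar Z=|F|^{-1}\sum_fZ_f$. By equation 15, each attempt adds conditional variance at most $4t\Delta^2b^2/|F|$. Using equation 14 and $A^L\le|F|^{1/4}$, its final value satisfies

$$
\operatorname{Var}_0(\bar Z)\le|F|^{-1/2}\log|F|. \tag{16}
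$$

**Individual ratios grow slowly.** Let $\Phi=|F|+\sum_fZ_f^2$. We have

$$
(I_f-p)^2=(1-2p)(I_f-p)+p(1-p).
$$

Apply equation 15 with weights $Z_f^2$ on the active indices. The conditional expected increase of $\Phi$ in one attempt is at most

$$
4t\Delta^2\Big[\Big(\sum_{f\text{ active}}Z_f^4\Big)^{1/2}+p\sum_fZ_f^2\Big]
\le4t\Delta^2p\,\Phi.
$$

Here we used $\sqrt{|F|}\,b^2=|F|^{3/4}\le p|F|$. Initially $\Phi=2|F|$, so equation 14 gives

$$
\frac1{|F|}\sum_f\mathbb E_0Z_f^2\le2|F|^{1/16}. \tag{17}
$$

**Success probability.** Let $E_f$ be the event that the output is $\varepsilon$-optimal in $M_{g,f}$. These events are disjoint by Lemma 12.

On $G_f=\{N_g\le n,\ Z_f\le b\}$, no update was omitted. There, $Z_f$ is the full likelihood ratio of $M_{g,f}$ to $M_0$. Since $\mathbb E_0Z_f=1$, we also have $\mathbb P_{g,f}(G_f^c)=\mathbb E_0[Z_f\mathbf 1_{G_f^c}]$. It follows that

$$
\mathbb P_{g,f}(E_f)\le\mathbb E_0\big[Z_f\mathbf 1\{N_g>n\}\big]+\frac{\mathbb E_0Z_f^2}{b}+b\,\mathbb P_0(E_f).
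$$

Average over $f$ and use equations 14, 16 and 17:

$$
\frac1{|F|}\sum_f\mathbb P_{g,f}(E_f)
\le\frac18+|F|^{-1/4}\sqrt{\log|F|}+2|F|^{-1/16}+|F|^{-7/8}<\frac12,
$$

provided $c_0$ is large enough. A successful algorithm must therefore violate equation 13. Substituting $S\ge HD/2400$, $\eta=20\varepsilon/H$ and $\log|F|\ge\frac14\log K$ proves the theorem. ∎

## E Technical Lemma

The following is a truncated form of the Hellinger chain rule; see [21] for related inequalities. We include a proof for completeness.

**Lemma 13** (Hellinger chain rule). For window kernels $P,Q$ and any policy $\pi$, let $e_h=\mathrm{He}^2(P_h(\cdot|y_h),Q_h(\cdot|y_h))$ and $\mathcal E=\mathbb E^{P,\pi}\min\{1,\sum_he_h\}$. Then

$$
\mathcal E/8\le\mathrm{He}_\pi^2(P,Q)\le57\,\mathcal E.
$$

*Proof.* Write $P,Q$ also for the trajectory laws, and put $b=\prod_h(1-e_h)$. Whenever $e_h<1$, the function $\sqrt{P_hQ_h}/(1-e_h)$ is a probability distribution. Hence $\sum\sqrt{PQ}/b\le1$, where the sum is over trajectories with $PQ>0$. Hölder's inequality gives

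$$
\sum\sqrt{PQ}=\sum\big(\sqrt{PQ}/b\big)^{1/2}Q^{1/4}(Pb^2)^{1/4}\le(\mathbb E^Pb^2)^{1/4}.
$$

By equation 4,

$$
\mathcal E/2\le1-\mathbb E^Pb^2\le1-\big(1-\mathrm{He}^2(P,Q)\big)^4\le4\,\mathrm{He}^2(P,Q).
$$

For the other direction, let $T$ be the first $h$ with $\sum_{j\le h}e_j>1/3$, or $\infty$ if there is none. Let $Q^\circ$ use the kernel $Q$ before $T$ and the kernel $P$ from $T$ onwards. Put $b^\circ=\prod_{h<T}(1-e_h)\ge2/3$ and $X=1/b^\circ-1$. Then $0\le X\le\frac32\sum_{h<T}e_h\le\frac12$.

The same normalization as above gives $\sum\sqrt{PQ^\circ}/b^\circ=1$. Using $\sqrt{PQ^\circ}\le\frac32P+\frac12(\sqrt P-\sqrt{Q^\circ})^2$, we obtain

$$
\mathrm{He}^2(P,Q^\circ)=\sum\sqrt{PQ^\circ}\,X
\le\tfrac32\mathbb E^PX+\tfrac12\mathrm{He}^2(P,Q^\circ).
$$

Thus $\mathrm{He}^2(P,Q^\circ)\le\frac92\mathcal E$. The laws $Q^\circ$ and $Q$ agree on $\{T=\infty\}$, and $P(T<\infty)\le3\mathcal E$. Therefore

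$$
\mathrm{He}^2(Q^\circ,Q)\le Q^\circ(T<\infty)\le2P(T<\infty)+4\,\mathrm{He}^2(P,Q^\circ)\le24\,\mathcal E.
$$

The triangle inequality gives $\mathrm{He}^2(P,Q)\le2(\frac92+24)\mathcal E=57\,\mathcal E$. ∎
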